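\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\negl}{\mathrm{negl}}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\Lap}{Lap}

\title{Privacy-preserving Q-Learning with Neural Rewards:\\ One Hidden Layer Is Tractable, Two Are Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
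We study reinforcement learning in continuous spaces of any dimension, where the reward is a ReLU network and pointwise close rewards must be indistinguishable. Functional noise was proposed to give this protection efficiently and for any number of queries. We determine the depth at which that goal can be met. For one hidden layer we give a polynomial-time mechanism whose uniform error is polynomial in the size of the network. It needs no separation or conditioning of the neurons, and it supports unlimited training and querying. One more neuron, placed in a second hidden layer, makes the goal unattainable under the learning with errors assumption. Every efficient private agent observed for $T$ steps then loses $\Omega(\sqrt{T\ln(1/\delta)}/\epsilon)$ per step in the worst case, even when $T$ is an arbitrarily large polynomial in the size of the network. Input perturbation attains this rate, while an inefficient mechanism has no dependence on $T$. We also show that from dimension three on, no additive functional noise can hide a single neuron.
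\end{abstract}

\section{Introduction}

A trained reinforcement learning (RL) agent discloses its reward function through its behavior, and inverse RL is designed to recover it \cite{NR00}. This is a concern when the reward is a model fitted to the records of users. Wang and Hegde \cite{WH19} formalized it with differential privacy \cite{DMNS06}: two reward functions should be indistinguishable whenever they differ by at most one at every state and action.

The direct solution is input perturbation, which adds fresh noise to each reward that the agent uses. Neighboring rewards can differ everywhere, so $T$ uses require noise of order $\sqrt T$. The aim of \cite{WH19} was a guarantee that survives any number of queries, is computationally efficient, and accommodates neural networks. They added Gaussian process noise to a value function on the interval, and suggested that a change of kernel would extend the method to high dimensions.

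Without efficiency, the aim is easy to meet in any dimension. If the reward is a network described by $W$ bits, the exponential mechanism \cite{MT07} releases it with uniform error $O(W/\epsilon)$. The question is whether a polynomial-time algorithm, which may read the weights, can achieve any error polynomial in $W$. The difficulty is that privacy is defined on functions, and close functions can have unrelated weights.

We show that the answer depends on the depth.
\begin{itemize}[leftmargin=*]
\item For one hidden layer the answer is yes (Theorem~\ref{thm:shallow}). We construct a sparse representation of the network whose entries are stable under uniform perturbations of the function, and release that representation. Q-learning on the result is private for any dynamics and any number of steps.
\item For two hidden layers the answer is no, assuming the hardness of learning with errors (Theorem~\ref{thm:deep}). A single neuron in the second layer suffices. Input perturbation is then optimal among efficient agents up to a constant factor, and in the long run a privately released policy does no better than random actions. The attack only checks which of two candidate rewards the observed behavior earns more of.
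\item Additive functional noise cannot replace our mechanism. In dimension at least three it fails on a single neuron, whatever the law of the noise (Proposition~\ref{prop:additive}).
\end{itemize}

\textbf{Related Works.} The Gaussian process mechanism is due to Hall et al.~\cite{HRW13}. It requires a sensitivity bound in a Hilbert norm, and the Laplace-like process of \cite{LR23} likewise needs one in a norm adapted to its covariance. The Bernstein mechanism \cite{AR17} works with uniform sensitivity, but evaluates the function on a grid of size exponential in the dimension. Benvenuti et al.~\cite{BHF23} protect one entry of a tabular reward. Other work protects individual episodes or examples \cite{VBKW20,ACG16}, including recent work on general function approximation \cite{HZ26}. These guarantees do not cover a simultaneous change of all rewards. To our knowledge, no earlier efficient mechanism releases arbitrary one-hidden-layer networks under uniform sensitivity with error polynomial in the dimension.

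The weights of a shallow network are not stable under uniform perturbations of its function \cite{BEG19}, so they cannot simply be noised. Our stability estimate restricts the network to a random segment, on which different neurons have separated breakpoints. We take this idea from the query learning algorithm of Chen, Klivans and Meka \cite{CKM21}, whose guarantee is in Gaussian mean square. The use of grids at all scales follows embeddings of the earth mover's distance \cite{IT03}, and the noisy thresholding step is that of \cite{KKMN09}.

The closest lower bounds derive the hardness of private query release from traitor tracing \cite{DNRRV09,Ull13,KMUZ16,KMUW18}. In particular, Ullman \cite{Ull13} proves a square-root barrier for counting queries. There the function to be released is a sum over the records of a database, so its description is at least as long as the ratio of its range to its sensitivity. Those results therefore leave room for an error polynomial in the size of the function, which is what we exclude. A private release is also a weak form of obfuscation, and statistical obfuscation has known impossibility results \cite{GR07,BBF16}. These use unbounded distinguishers and give neither an efficient attack nor a rate in $T$.

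Our construction combines the double encryption of Naor and Yung \cite{NY90} with a correlation argument in the spirit of fingerprinting \cite{BUV14,DSSUV15}. Zero-knowledge proofs were used to control malformed inputs in private learning by \cite{BZ16}, and the low depth of lattice decryption was exploited by \cite{KS09}.

\section{Preliminaries}

\subsection{Markov Decision Process and Reinforcement Learning}

We consider a Markov decision process (MDP) with state space $\cS=[-1,1]^d$, a set of $m$ actions, and a discount factor $\gamma\in[0,1)$. The initial distribution and the transition kernel form the \emph{environment}, which is public. The reward $r(s,a)$ is private. We write $Q^\pi_r$ for the action-value function of a policy $\pi$, and $Q^*_r$ for the optimal one. For a function, $\|\cdot\|_\infty$ is the supremum norm over its whole domain.

Let $[t]_+=\max(t,0)$. A \emph{shallow network of width $k$} is a function
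\begin{equation}\label{eq:net}
f=\ell_0+\sum_{i=1}^k\alpha_i[\ell_i]_+ ,
\end{equation}
given by its real coefficients $\alpha_i$ and affine functions $\ell_i$. Its \emph{magnitude} is $\sum_{i\ge1}|\alpha_i|\,\|\ell_i\|_\infty$. Neurons may coincide, nearly cancel, or be active only in a small corner of $\cS$. A network with two hidden layers is obtained by replacing $\ell_1,\dots,\ell_k$ with shallow networks.

\subsection{Differential Privacy}

Two networks are \emph{neighbors} if the functions they compute satisfy $\|r-r'\|_\infty\le1$. Rewards are thus measured in units of the protected change, and their range is typically much larger than one.

\begin{definition}
A mechanism $\cM$ is $(\epsilon,\delta)$-differentially private (DP) on a class of networks if $\PP(\cM(r)\in Z)\le e^\epsilon\,\PP(\cM(r')\in Z)+\delta$ for all neighbors $r,r'$ in the class and all events $Z$.
\end{definition}

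We use three standard facts \cite{DR14}. Post-processing preserves privacy. Adding independent Laplace noise $\Lap(\Delta/\epsilon)$ to the entries of a vector of $\ell^1$-sensitivity $\Delta$ is $(\epsilon,0)$-DP. For $\epsilon<1$, adding Gaussian noise of standard deviation $\Delta\sqrt{2\ln(1.25/\delta)}/\epsilon$ to a vector of $\ell^2$-sensitivity $\Delta$ is $(\epsilon,\delta)$-DP.

An \emph{agent} receives the weights of $r$ and a sampler for the environment. It then observes states and chooses actions, and it may keep a secret memory. It is \emph{private for $T$ steps} if the trajectory $(s_1,a_1,\dots,s_T,a_T)$ is DP. Acting greedily on a privately released value function gives an agent that is private for every $T$.

\subsection{Cryptographic Tools}

These tools are needed only in Section~\ref{sec:deep}. Let $\lambda$ be a security parameter. \emph{Efficient} means computable by randomized circuits of size polynomial in $\lambda$, and $\negl$ denotes a quantity of order $\lambda^{-\omega(1)}$. The learning with errors (LWE) assumption says that decisional LWE, with polynomial modulus and inverse-polynomial noise rate, is hard for efficient algorithms \cite{Reg09}.

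\begin{proposition}[Regev \cite{Reg09}; Peikert and Shiehian \cite{PS19}]\label{prop:crypto}
Under the LWE assumption the following exist.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item A semantically secure public-key bit encryption scheme with secret keys $sk$ and ciphertexts $c$ in $\{0,\dots,q-1\}^{\lambda+1}$, where $q$ is polynomial in $\lambda$. Decryption is a function of $\langle sk,c\rangle \bmod q$. With probability $1-\negl$ over the keys, every possible encryption decrypts correctly.
\item A non-interactive zero-knowledge proof system for every NP relation, with a common reference string $crs$. Honest proofs are accepted. With probability $1-\negl$ over $crs$, no false statement of the prescribed length has an accepted proof. For a true statement, $crs$ together with an honest proof is computationally indistinguishable from the output of an efficient simulator that sees only the statement.
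\end{enumerate}
\end{proposition}

In (a), the noise rate is taken small enough that the absolute errors in the public key sum to less than $q/8$. In (b) we use the statistically sound version of the system. Soundness for all statements at once follows by parallel repetition and a union bound.

\section{Differentially Private Q-Learning with One Hidden Layer}

\subsection{The Algorithm}

The algorithm represents a network as a signed measure on $\RR^d$, and rounds that measure to grids of decreasing mesh.

\textbf{Neurons as points.} For $u\in\RR^d$ let $w=\sinh(u)$, coordinate by coordinate, and define
\[
\ell^u(s)=1+\langle w,s\rangle-\|w\|_1,\qquad \chi(u)=\min\Big(1,\Big[\frac32-\frac1{\|w\|_1}\Big]_+\Big),\qquad \chi(0)=0 .
\]
For an affine function $\ell$, let $\zeta(\ell)=\max_{\cS}\ell=\ell(0)+\|\nabla\ell\|_1$. If $\zeta(\ell)>0$, then $\ell=\zeta(\ell)\,\ell^{u(\ell)}$ with $u(\ell)=\arsinh(\nabla\ell/\zeta(\ell))$. The neurons $[\ell]_+$ and $[-\ell]_+$ differ by an affine function, and $\chi$ divides the weight continuously between them. For a network \eqref{eq:net} put
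\[
\mu_\ell=\sum_{\ell'\in\{\ell,-\ell\}:\ \zeta(\ell')>0}\zeta(\ell')\,\chi(u(\ell'))\,\delta_{u(\ell')},\qquad \mu_f=\sum_{i=1}^k\alpha_i\mu_{\ell_i},
\]
where $\delta_u$ is the point mass at $u$. Conversely, a finitely supported signed measure $\nu$ defines the network $\cR\nu=\sum_u\nu(u)[\ell^u]_+$. We write $\|\nu\|_1=\sum_u|\nu(u)|$.

\textbf{Rounding.} For $h>0$, let $\Pi_h\delta_u$ be the law of $h\lfloor u/h+\vartheta\one\rfloor$, where one uniform $\vartheta\in[0,1)$ is shared by all coordinates. Extend $\Pi_h$ linearly to measures. This is interpolation on the Kuhn triangulation of $h\ZZ^d$.

\begin{algorithm}[ht]
\caption{Private Release of a Shallow Network}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a shallow network $f$ of width $k$ on $[-1,1]^d$
\STATE \textbf{Parameters:} target privacy $(\epsilon,\delta)$, magnitude bound $B\ge2$
\STATE Set $J=\lceil\log_2B\rceil$, $h_j=2^{-j}/(1200d)$, $N=2k(d+1)(J+1)$, $\Gamma=10^5d^2k^3$
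\STATE Set $\beta=2N\Gamma/\epsilon$ and $\tau=\Gamma+\beta\ln(4N/\delta)$
\FOR{$j=0,\dots,J$ and each $v\in h_j\ZZ^d$ with $c_{j,v}:=h_j\,(\Pi_{h_j}\mu_f)(v)\ne0$}
\STATE $\hat c_{j,v}\leftarrow c_{j,v}+\Lap(\beta)$; if $|\hat c_{j,v}|\le\tau$ then $\hat c_{j,v}\leftarrow0$
\ENDFOR
\STATE Set all other $\hat c_{j,v}$ to zero, and let $\hat\mu_j=h_j^{-1}\sum_v\hat c_{j,v}\delta_v$
\STATE $\hat\mu\leftarrow\hat\mu_0+\sum_{j=1}^J(\hat\mu_j-\Pi_{h_{j-1}}\hat\mu_j)$
\STATE $\hat y_s\leftarrow f(s)+\Lap(2(d+1)/\epsilon)$ for each $s\in\{0,e_1,\dots,e_d\}$
\STATE Return $\hat f=\cR\hat\mu+\hat\ell$, where $\hat\ell$ is the affine function for which $\hat f(s)=\hat y_s$ at these points
\end{algorithmic}
\end{algorithm}

\textbf{Insight into the algorithm design.} Two heavy neurons at nearby points can almost cancel, so the masses of $\mu_f$ are unstable. What the function controls is mass multiplied by distance, and this explains the factor $h_j$ in $c_{j,v}$. The shared shift $\vartheta$ sends each atom to $d+1$ grid points instead of $2^d$. The vector $c$ is then sparse, and thresholding releases it without visiting the rest of the grid.

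\subsection{Privacy, Efficiency, and Utility of the Algorithm}

\textbf{Privacy analysis.} The guarantee is as follows. The magnitude bound is needed only for accuracy.

\begin{theorem}\label{thm:shallow}
Let $0<\epsilon\le1$ and $0<\delta<1$. Algorithm~\ref{alg} is $(\epsilon,\delta)$-DP on the class of all shallow networks of width $k$. If $f$ has magnitude at most $B$, then
\[
\EE\|\hat f-f\|_\infty=O\Big(\frac{k^5d^6\ln^2B\,\ln(N/\delta)}{\epsilon}\Big),\qquad N=O(kd\ln B).
\]
\end{theorem}

Two lemmas support the theorem, and both are proved in Appendix~\ref{app:shallow}. The first shows that the coefficients are sparse and that they determine the network up to an affine function and a small error.

\begin{lemma}\label{lem:chart}
Let $f$ have width $k$ and magnitude at most $B$, and let $\nu$ be finitely supported.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The function $f-\cR\mu_f$ is affine on $\cS$. The measure $\mu_f$ has at most $2k$ atoms, and $\|\mu_f\|_1\le B$.
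\item $\|\cR\nu\|_\infty\le\|\nu\|_1$ and $\|\cR(\nu-\Pi_h\nu)\|_\infty\le3dh\|\nu\|_1$.
\item $\Pi_h\delta_u$ has at most $d+1$ atoms, and $\Pi_{2h}\Pi_h=\Pi_{2h}$.
\end{enumerate}
\end{lemma}

The second lemma is the main estimate. A network that is small as a function has small coefficients, however large its weights are.

\begin{lemma}\label{lem:stable}
Let $F$ be a shallow network of width $K\ge1$, let $0<h\le h_0=1/(1200d)$, and let $v\in h\ZZ^d$. Then
\[
h\,|(\Pi_h\mu_F)(v)|\le10^4d^2K^3\,\|F\|_\infty .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:shallow}]
Let $f,f'$ be neighbors, with coefficient vectors $c,c'$ and supports $I,I'$. By Lemma~\ref{lem:chart}, $|I|,|I'|\le N$. The vector $c-c'$ is the coefficient vector of the network $f-f'$, which has width $2k$. Lemma~\ref{lem:stable} gives $|c_{j,v}-c'_{j,v}|\le\Gamma$ for all $j,v$.

The output is a function of $(\hat c,\hat y)$. Consider the variant that sets $\hat c$ to zero outside $I\cap I'$. It post-processes two Laplace mechanisms with parameter $\epsilon/2$, so its laws under $f$ and $f'$ are within a factor $e^\epsilon$. A coefficient in $I\setminus I'$ has absolute value at most $\Gamma$, and survives the threshold with probability at most $e^{-(\tau-\Gamma)/\beta}=\delta/(4N)$. The same holds for $I'\setminus I$. On either input, the algorithm is therefore within total variation distance $\delta/4$ of the variant. Since $(1+e^\epsilon)\delta/4\le\delta$, it is $(\epsilon,\delta)$-DP.

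For accuracy, note that $\hat\mu$ is linear in $\hat c$. If $\hat c=c$, the sum defining $\hat\mu$ telescopes to $\Pi_{h_J}\mu_f$ by Lemma~\ref{lem:chart}(c). Parts (a) and (b) of that lemma then give
\[
E:=\|\cR\hat\mu-\cR\mu_f\|_\infty\le3dh_JB+\frac1{h_0}\sum_v|\hat c_{0,v}-c_{0,v}|+6d\sum_{j\ge1}\sum_v|\hat c_{j,v}-c_{j,v}| .
\]
At most $N$ of the differences are nonzero, and each has mean absolute value at most $\beta+\tau$. Hence $\EE E\le1+1200dN(\beta+\tau)$.

Let $g=\hat\ell-(f-\cR\mu_f)$, which is affine. At each interpolation point, $|g(s)|\le E+|\hat y_s-f(s)|$. Also $\|g\|_\infty\le(d+1)|g(0)|+\sum_i|g(e_i)|$. Thus
\[
\EE\|\hat f-f\|_\infty\le(2d+2)\,\EE E+O(d^2/\epsilon)=O\big(d^2N^2\Gamma\ln(N/\delta)/\epsilon\big),
\]
which is the stated bound.
\end{proof}

\textbf{Time complexity.} The atoms of $\Pi_h\delta_u$ are found by sorting the fractional parts of $u/h$. Algorithm~\ref{alg} therefore uses $\mathrm{poly}(k,d,\ln B)$ operations on reals, and its output has width at most $(d+2)N$. Exact arithmetic is not essential. Rounding the atoms finely and the coefficients to integers keeps $c$ $N$-sparse and moves each entry by at most one. The slack in $\Gamma$ absorbs this change, and discrete Laplace noise can then be used.

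\textbf{Utility analysis.} The error is uniform over states, so no assumption on the dynamics is needed.

\begin{proposition}\label{prop:rl}
Suppose each $r(\cdot,a)$ has width $k$ and magnitude at most $B$. Obtain $\hat r$ by applying Algorithm~\ref{alg} to each action with parameters $(\epsilon/m,\delta/m)$. Then every RL algorithm run on $\hat r$ is $(\epsilon,\delta)$-DP, including all its iterates and trajectories. Moreover,
\[
\EE\sup_\pi\|Q^\pi_{\hat r}-Q^\pi_r\|_\infty=O\Big(\frac{m^2k^5d^6\ln^2B\,\ln(mN/\delta)}{\epsilon(1-\gamma)}\Big).
\]
The same bound holds for $\EE\|Q^*_{\hat r}-Q^*_r\|_\infty$, and for the expected suboptimality under $r$ of a policy that is optimal for $\hat r$.
\end{proposition}

\begin{proof}
Privacy follows by basic composition and post-processing. Every policy satisfies $\|Q^\pi_{\hat r}-Q^\pi_r\|_\infty\le\|\hat r-r\|_\infty/(1-\gamma)$, and $\|\hat r-r\|_\infty$ is at most the sum of the $m$ errors. Taking suprema over $\pi$ gives the bound for $Q^*$. Applying the inequality to the two optimal policies gives the last claim.
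\end{proof}

\subsection{Discussion}

\textbf{Releasing value functions.} Algorithm~\ref{alg} does not use the fact that $f$ is a reward. After rescaling, it privatizes any procedure that returns a shallow network of a given width with bounded uniform sensitivity. For example, if $Q^*_r$ is available as such a network, its sensitivity is at most $1/(1-\gamma)$.

\textbf{Access to the weights.} The neurons $B[\langle v,s\rangle-d+1]_+$, for $v\in\{-1,1\}^d$, have height $B$ and are positive on disjoint sets. An algorithm that only evaluates $f$ needs exponentially many queries to locate one of them. Theorem~\ref{thm:shallow} therefore cannot be obtained by learning from noisy evaluations.

\textbf{Additive noise in high dimensions.} Our noise depends on the input, and this is necessary.

\begin{proposition}\label{prop:additive}
Let $d\ge3$ and let $G$ be any random element of $L^2(\cS)$. There is a neuron $f=[\ell]_+$ such that, for every $\Delta\ne0$, the laws of $G$ and $G+\Delta f$ are mutually singular.
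\end{proposition}

The proof is in Appendix~\ref{app:additive}. Thus releasing a network plus $G$ is not $(\epsilon,\delta)$-DP for any finite $\epsilon$ and any $\delta<1$. This includes the Gaussian process with kernel $\exp(-\beta\|x-y\|_1)$ suggested in \cite{WH19}.

\section{Hardness with Two Hidden Layers}\label{sec:deep}

\subsection{The Environment}

We construct two neighboring rewards such that the weights of one give no efficient way to predict on which side of it the other lies.

Fix an integer $n\ge2$ that is polynomially bounded in $\lambda$. Take a uniform string of $n$ bits and flip a uniformly chosen bit. Let $M_0$ and $M_1$ be the numbers of ones before and after the flip. This pair is exchangeable, and for $b\in\{0,1\}$,
\begin{equation}\label{eq:drift}
|M_0-M_1|=1,\qquad \EE[M_b-M_{1-b}\mid M_b]=\tfrac2n\big(M_b-\tfrac n2\big).
\end{equation}
Put $g_n=\EE|M_0-n/2|$. The second and fourth moments of the binomial law, with H\"older's inequality, give $\sqrt n/4\le g_n\le\sqrt n/2$.

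Generate two key pairs $(pk_0,sk_0)$ and $(pk_1,sk_1)$ and a string $crs$ as in Proposition~\ref{prop:crypto}. We condition on the correctness and soundness properties stated there, which hold with probability $1-\negl$. The public data are $pp=(pk_0,pk_1,crs)$. At every step, whatever the previous state and action, the environment generates a state as follows.
\begin{enumerate}[leftmargin=*]
\item Draw a fresh pair $(M_0,M_1)$. Encrypt the binary digits of $M_b$ under $pk_b$ to obtain $c_b$.
\item Prove in zero knowledge that $c_0$ and $c_1$ encrypt, under $pk_0$ and $pk_1$, two integers in $\{0,\dots,n\}$ that differ by one.
\item Let $y\in\{0,1\}^d$ list the bits of $c_0$, $c_1$ and the proof, followed by the wire values of the circuit that verifies the proof. Output $s=2y-\one$.
\end{enumerate}
The actions are $a\in\{-1,1\}$. The next lemma supplies the rewards. It is proved in Appendix~\ref{app:deep}.

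\begin{lemma}\label{lem:twins}
From $(pp,sk_b)$ one can efficiently compute a shallow network $F_b$ such that the rewards $r_b(s,a)=a\,([F_b(s)]_+-n/2)$ have the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $|r_0(s,a)-r_1(s,a)|\le1$ at every point $s$ of the cube $[-1,1]^d$.
\item $r_b(s,a)=a(M_b-n/2)$ at a state generated from $(M_0,M_1)$.
\item For large $\lambda$, the networks and the sampler are described by $\lambda^C$ bits, where $C$ does not depend on the polynomial that bounds $n$.
\end{enumerate}
\end{lemma}

Each $r_b(\cdot,a)$ has two hidden layers, with one neuron in the second. Without privacy the problem is trivial: the greedy policy is optimal and earns $g_n$ per step. Uniformly random actions earn zero.

\subsection{Privacy and Utility of Efficient Agents}

For a trajectory of length $T$, let $G_0$ and $G_1$ be its average rewards, $G_b=\frac1T\sum_{t=1}^Tr_b(s_t,a_t)$. Let $\PP_b$ and $\EE_b$ refer to drawing the instance and running the agent on $r_b$.

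\begin{theorem}\label{thm:deep}
Assume LWE. There is an absolute constant $c>0$ with the following property. Let $T$ be polynomially bounded in $\lambda$, and consider an efficient agent that is $(\epsilon,\delta)$-DP for $T$ steps on networks with two hidden layers.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\epsilon=O(1)$, then for every polynomially bounded $n\ge2$ and both values of $b$,
\[
\PP_b\big(|G_b|>n\sqrt{\lambda/T}\big)\le\delta+\negl .
\]
\item Suppose that $\epsilon\le1$, $\delta\le c\epsilon^4$, $1/\delta$ is polynomially bounded, and $T\ge\ln(1/\delta)$. Take $n=\lfloor T\ln(1/\delta)/(72\epsilon^2)\rfloor$. For all large $\lambda$, the loss per step satisfies
\[
\max_{b\in\{0,1\}}\big(g_n-\EE_bG_b\big)\ge c\,\frac{\sqrt{T\ln(1/\delta)}}{\epsilon}.
\]
\end{enumerate}
\end{theorem}

An efficiently computable policy that has been released privately can be run for any polynomial $T$. By (i), except with probability $\delta+\negl$, its average reward then falls below any given inverse polynomial, although the optimum is at least $\sqrt n/4$.

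Part (ii) is tight in these environments. For $\epsilon<1$, an agent can add Gaussian noise of standard deviation $\sigma=2\sqrt{2T\ln(1.25/\delta)}/\epsilon$ to each gap $r(s_t,1)-r(s_t,-1)$ and play the sign. This is private, and it loses at most $\sigma$ per step in expectation. The exponential mechanism loses only $O(\lambda^C/\epsilon)$ for every $T$, so the barrier is computational.

The proof rests on the following lemma, also proved in Appendix~\ref{app:deep}. It makes no assumption of privacy. Whatever an efficient agent earns under its own reward, it earns the fraction $1-2/n$ of that amount under the other reward, up to sampling noise.

\begin{lemma}\label{lem:ideal}
Run an efficient agent on $r_b$ for polynomially many steps $T$. Given the run, draw independent signs $\xi_t\in\{-1,1\}$ with means $\omega_t=\frac2nr_b(s_t,a_t)$. Then the laws of $(G_b,G_{1-b})$ and $(G_b,\,G_b-\frac1T\sum_t\xi_t)$ are within total variation distance $\negl$.
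\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
For a fixed instance, $r_0$ and $r_1$ are neighbors and $(G_0,G_1)$ is a function of the trajectory. Averaging over instances, the laws of $(G_0,G_1)$ under $\PP_0$ and $\PP_1$ satisfy the $(\epsilon,\delta)$ inequality in both directions.

(i) Put $\kappa=1-2/n$ and $\eta=\sqrt{2\lambda/T}$. Let $A_b$ be the event $|G_{1-b}-\kappa G_b|\le\eta$. Lemma~\ref{lem:ideal} and Hoeffding's inequality give $\PP_b(A_b)\ge1-\negl$. On $A_0\cap A_1$ we have $(1-\kappa^2)|G_b|\le(1+\kappa)\eta$, so $|G_b|\le n\eta/2\le n\sqrt{\lambda/T}$. The event $A_b\cap\{|G_b|>n\sqrt{\lambda/T}\}$ is thus disjoint from $A_{1-b}$, and has negligible probability under $\PP_{1-b}$. By privacy its probability under $\PP_b$ is at most $\delta+\negl$. This proves (i).

(ii) Put $x=\sqrt{\ln(1/\delta)/(2T)}<1$, so that $n=\lfloor(xT/(6\epsilon))^2\rfloor$. For small $c$ we have $n\ge2$. The variables $y_t=x|\omega_t|\in[0,1]$ do not depend on the actions, and they are independent and identically distributed. Their sum $Y$ has mean
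\[
\theta=\frac{2xTg_n}{n}\in\Big[\frac{xT}{2\sqrt n},\frac{xT}{\sqrt n}\Big]\subseteq[3\epsilon,9\epsilon].
\]
Suppose that $g_n-\EE_bG_b\le c_0g_n$ for both $b$, where $c_0$ is a small absolute constant. The variable $U=\sum_t(y_t-x\omega_t)$ satisfies $0\le U\le2Y$ and $\EE_bU\le c_0\theta$. Since $e^{2y}\le1+7y$ on $[0,1]$, independence gives $\EE_b[Ye^{2Y}]\le\theta e^{2+7\theta}$. By the Cauchy--Schwarz inequality, for a suitable $c_0$,
\begin{equation}\label{eq:err}
\EE_b[Ue^Y]\le\big(\EE_bU\cdot2\,\EE_b[Ye^{2Y}]\big)^{1/2}\le\theta\sqrt{2c_0e^{65}}\le\epsilon/12 .
\end{equation}

Let $P_b$ be the law of $(-1)^b\sum_t\xi_t$ when the agent is run on $r_b$. By Lemma~\ref{lem:ideal}, $P_b$ is negligibly far from the law of $T(G_0-G_1)$ under $\PP_b$. Hence $P_0(Z)\le e^\epsilon P_1(Z)+2\delta$ for all $Z$ and large $\lambda$. The positive part of $P_0-e^\epsilon P_1$ has mass at most $2\delta$ and is dominated by $P_0$. So every $\phi\ge0$ satisfies
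\begin{equation}\label{eq:dp}
\textstyle\int\phi\,dP_0\le e^\epsilon\int\phi\,dP_1+\big(2\delta\int\phi^2\,dP_0\big)^{1/2}.
\end{equation}
Take $\phi(z)=(1+x)^{(T+z)/2}(1-x)^{(T-z)/2}$, for which $\phi(\pm\sum_t\xi_t)=\prod_t(1\pm x\xi_t)$. Changing one factor at a time shows that $|\prod_t(1\pm x\omega_t)-\prod_t(1\pm y_t)|\le Ue^Y$. With \eqref{eq:err} we obtain
\begin{align*}
\textstyle\int\phi\,dP_0&=\textstyle\EE_0\prod_t(1+x\omega_t)\ge(1+\theta/T)^T-\epsilon/12\ge1+\theta-\epsilon/12,\\
\textstyle\int\phi\,dP_1&=\textstyle\EE_1\prod_t(1-x\omega_t)\le1+\epsilon/12,\\
\textstyle\int\phi^2\,dP_0&=\textstyle\EE_0\prod_t(1+x^2+2x\omega_t)\le e^{x^2T+2\theta}\le e^{18}\delta^{-1/2}.
\end{align*}
For small $c$, the last term of \eqref{eq:dp} is at most $\sqrt2e^9\delta^{1/4}\le\epsilon/3$. Since $e^\epsilon\le1+2\epsilon\le3$, inequality \eqref{eq:dp} yields $\theta\le2\epsilon+\epsilon/3+\epsilon/3$. This contradicts $\theta\ge3\epsilon$. The loss therefore exceeds $c_0g_n\ge c_0xT/(36\epsilon)$ for some $b$, which proves (ii).
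\end{proof}

\subsection{Discussion}

\textbf{The attack is efficient.} The proof uses privacy only for events determined by $(G_0,G_1)$. A passive observer who knows the two candidate rewards can compute this pair. Theorem~\ref{thm:deep} therefore also holds for computational differential privacy \cite{MPRV09}, and obfuscating the released network does not help.

\textbf{Extending to the interval.} With deeper networks, the theorem holds on the state space $[0,1]$ of \cite{WH19}. Encode $y$ as $z_1=\sum_iy_i2^{-i}$. The recursion $y_i=\min(1,[2^d(z_i-\frac12)+1]_+)$, $z_{i+1}=2z_i-y_i$ defines a ReLU network that recovers $y$, and it maps all of $[0,1]$ into $[0,1]^d$. Composing the rewards with it preserves properties (a)--(c) of Lemma~\ref{lem:twins}. The Lipschitz constant can now be exponential, which is consistent with guarantees that depend on that constant.

\section{Conclusion}

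Efficient reward privacy for unlimited queries, with error polynomial in the size of the network, is possible for ReLU rewards with one hidden layer in every dimension. Under LWE it is impossible with two, and the square-root cost of input perturbation is then optimal in the worst case. Two questions remain open. The exponents in Theorem~\ref{thm:shallow} are large, and we do not know the best ones. The hard instance uses a specially constructed state distribution, and we do not know whether two hidden layers remain hard when the states are uniform on the cube.

\appendix

\section{Proofs of Lemma~\ref{lem:chart} and Lemma~\ref{lem:stable}}\label{app:shallow}

Computing the length of the set of $\vartheta$ that round $u$ to $v$ gives
\begin{equation}\label{eq:tent}
(\Pi_h\delta_u)(v)=\Lambda(u):=\Big[1-\max_i\frac{[u_i-v_i]_+}{h}-\max_i\frac{[v_i-u_i]_+}{h}\Big]_+ .
\end{equation}
Thus $\Lambda$ vanishes unless $\|u-v\|_\infty<h$, and it is $(2/h)$-Lipschitz for the norm $\|\cdot\|_\infty$.

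\begin{proof}[Proof of Lemma~\ref{lem:chart}]
(a) If $\ell$ is not constant and $\zeta(\ell)>0$, then $\chi(u(\ell))$ is the number $\frac12-\ell(0)/\|\nabla\ell\|_1$ clipped to $[0,1]$. Suppose $\ell$ takes both signs on $\cS$. The two weights $\chi(u(\pm\ell))$ then sum to one, so $\cR\mu_\ell$ is a convex combination of $[\ell]_+$ and $[-\ell]_+=[\ell]_+-\ell$. Also $\|\mu_\ell\|_1\le\|\ell\|_\infty$. If $\ell$ does not take both signs, then $|\ell(0)|\ge\|\nabla\ell\|_1$, so $\mu_\ell=0$, and $[\ell]_+$ is affine on $\cS$. Summing over the neurons proves (a).

(b) We have $\ell^u(s)=1-\sum_i|w_i|(1-\mathrm{sgn}(w_i)s_i)$, and each term of the sum is nonnegative. Hence $0\le[\ell^u]_+\le1$, which gives the first bound. Where $\ell^u(s)>0$ we have $1-\mathrm{sgn}(w_i)s_i\le\min(2,1/|w_i|)$. Since $dw_i/du_i\le1+|w_i|$, the locally Lipschitz function $u\mapsto[\ell^u(s)]_+$ has partial derivatives bounded by $3$ almost everywhere. It is therefore $3d$-Lipschitz for $\|\cdot\|_\infty$. Rounding moves each atom by less than $h$ in that norm, which gives the second bound.

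(c) As $\vartheta$ runs through $[0,1)$, each coordinate of $\lfloor u/h+\vartheta\one\rfloor$ changes at most once. So there are at most $d+1$ values. For real $z$ and $\vartheta,\vartheta'\in[0,1)$,
\[
\Big\lfloor\frac{\lfloor z+\vartheta\rfloor}{2}+\vartheta'\Big\rfloor=\Big\lfloor\frac z2+\frac{\vartheta+\lfloor2\vartheta'\rfloor}{2}\Big\rfloor .
\]
If $\vartheta$ and $\vartheta'$ are independent and uniform, then $(\vartheta+\lfloor2\vartheta'\rfloor)/2$ is uniform on $[0,1)$. This proves $\Pi_{2h}\Pi_h=\Pi_{2h}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
The function $\chi$ varies only where $2/3\le\|w\|_1\le2$, and there its partial derivatives are bounded by $7$. By \eqref{eq:tent}, $\varphi=\chi\Lambda$ takes values in $[0,1]$ and is $L$-Lipschitz for $\|\cdot\|_\infty$, with $L=3/h$. Define $\Theta^+(\ell)=\zeta(\ell)\varphi(u(\ell))$ if $\zeta(\ell)>0$, and $\Theta^+(\ell)=0$ otherwise. Let $\Theta(\ell)=\Theta^+(\ell)+\Theta^+(-\ell)$. Then $\Theta(t\ell)=|t|\Theta(\ell)$ for real $t$, and for $F=\ell_0+\sum_{i=1}^K\alpha_i[\ell_i]_+$ we have
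\[
(\Pi_h\mu_F)(v)=\sum_{i=1}^K\alpha_i\Theta(\ell_i).
\]
We may assume that $\varphi(u^0)>0$ for some $u^0$. Then $w^0=\sinh u^0$ has $\|w^0\|_1\ge2/3$, and $\varphi$ vanishes outside $\mathcal U=\{u:\|u-u^0\|_\infty\le2h_0\}$. Reflecting coordinates preserves these properties of $\varphi$, so we assume $w^0\ge0$.

\emph{Step 1: local coordinates.} Put $\kappa_i=\max(1,w^0_i)$ and $s_i=1-2z_i/\kappa_i$. The box $z\in[0,1]^d$ lies in $\cS$. For an affine function $g=g_0+\sum_{i\ge1}g_iz_i$, let $|g|_*=\sum_{i\ge0}|g_i|$. This norm bounds $|g|$ on the box. In these coordinates,
\[
\ell^{u^0}=1-\sum_ip_iz_i,\qquad p_i=2\min(w_i^0,1),\qquad P:=\sum_ip_i\in[4/3,\,2d].
\]
Let $u\in\mathcal U$ and $w=\sinh u$. Since $\cosh u^0_i\le\sqrt2\kappa_i$, we have $|w_i-w^0_i|\le3h_0\kappa_i$. In particular, $w_i<0$ is possible only if $\kappa_i=1$, and then $|w_i|\le3h_0$. The constant coefficient of $\ell^u$ is $1-2\sum_i[-w_i]_+$, and its other coefficients are $-2w_i/\kappa_i$. Hence
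\begin{equation}\label{eq:close}
|\ell^u-\ell^{u^0}|_*\le12dh_0=1/100\qquad(u\in\mathcal U).
\end{equation}

\emph{Step 2: a family of segments.} For $z^0\in[0,1/(8d)]^d$ and $t\in[0,1]$, let $z(t)=z^0+\frac{7t}{6P}\one$. This segment stays in the box. The drop $D(g)=g(z(0))-g(z(1))$ is linear in $g$, does not depend on $z^0$, and satisfies $|D(g)|\le|g|_*$. The function $\ell^{u^0}$ starts in $[3/4,1]$ and drops by $7/6$. By \eqref{eq:close}, every $u\in\mathcal U$ has $D(\ell^u)\in[1,6/5]$, and $\ell^u(z(t))$ vanishes at some $t\in[1/8,7/8]$.

\emph{Step 3: $\Theta$ is locally Lipschitz.} Let $u\in\mathcal U$, and let $\ell$ be affine with $\rho:=|\ell-\ell^u|_*\le1/10$. We claim that
\begin{equation}\label{eq:lip}
|\Theta(\ell)-\Theta(\ell^u)|\le5L\rho .
\end{equation}
We have $|\partial\ell/\partial s_i-w_i|\le\rho\kappa_i/2$. If $\kappa_i>1$, both $\ell$ and $\ell^u$ are increasing in $s_i$. If $\kappa_i=1$, the box contains the full range of $s_i$. So both functions attain their maximum over $\cS$ in the box, and $|\zeta(\ell)-1|\le\rho$. Therefore $w'=\nabla\ell/\zeta(\ell)$ satisfies
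\[
|w'_i-w_i|\le\frac{\rho\kappa_i/2+\rho|w_i|}{1-\rho}\le2\rho\kappa_i .
\]
If $\kappa_i>1$, then $w_i,w'_i\ge\kappa_i/2$. In all cases the derivative of $\arsinh$ between $w_i$ and $w_i'$ is at most $2/\kappa_i$. It follows that $\|u(\ell)-u\|_\infty\le4\rho$ and $|\Theta^+(\ell)-\Theta^+(\ell^u)|\le\rho+4L\rho$. Finally, $\Theta^+$ vanishes on functions with negative drop, by Step 2. These include $-\ell$ and $-\ell^u$, and \eqref{eq:lip} follows.

A neuron with $D(\ell_i)=0$ is constant on the segment and has $\Theta(\ell_i)=0$, so we ignore it. For the others put
\[
\bar\ell_i=\ell_i/D(\ell_i),\qquad \bar\alpha_i=\alpha_i|D(\ell_i)|,\qquad \theta_i=\Theta(\bar\ell_i),\qquad t_i=\bar\ell_i(z^0).
\]
Then $\bar\ell_i(z(t))=t_i-t$ and $\alpha_i\Theta(\ell_i)=\bar\alpha_i\theta_i$. If $\theta_i\ne0$, then $\bar\ell_i=\ell^u/D(\ell^u)$ for some $u\in\mathcal U$. In that case $0<\theta_i\le1$ and $t_i\in[1/8,7/8]$. Moreover, for all $i,j$,
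\begin{equation}\label{eq:pair}
|\theta_i-\theta_j|\le12L\,|\bar\ell_i-\bar\ell_j|_* .
\end{equation}
This is trivial if both values vanish or if $|\bar\ell_i-\bar\ell_j|_*\ge1/12$. Otherwise we may assume $\theta_i\ne0$, and it follows from \eqref{eq:lip} applied to $\ell=D(\ell^u)\bar\ell_j$.

\emph{Step 4: separating the breakpoints.} Choose $z^0$ uniformly in $[0,1/(8d)]^d$, and let $\eta=1/(64d^2K^2)$. Let $g\ne0$ be affine. If $|g_i|\le|g|_*/(4d)$ for all $i\ge1$, then $|g(z^0)|\ge|g|_*/2$. Otherwise, condition on all coordinates of $z^0$ except one for which this inequality fails. This gives
\[
\PP\big(|g(z^0)|<\eta|g|_*\big)\le2\eta\cdot4d\cdot8d=1/K^2 .
\]
By a union bound, some $z^0$ satisfies $|t_i-t_j|\ge\eta|\bar\ell_i-\bar\ell_j|_*$ for all pairs. Fix it.

Define $\psi(t_i)=\theta_i$ for each $t_i\in(0,1)$, put $\psi(0)=\psi(1)=0$, and interpolate linearly. By \eqref{eq:pair}, $\psi$ is well defined and has slope at most $12L/\eta$ between breakpoints. Its slope on the two end intervals is at most $8$, because $\theta_i=0$ unless $t_i\in[1/8,7/8]$.

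\emph{Step 5: integration by parts.} The function $H(t)=F(z(t))$ equals $\sum_i\bar\alpha_i[t-t_i]_+$ plus an affine function. It has at most $K+1$ linear pieces, so $\int_0^1|H'|\le2(K+1)\|F\|_\infty\le4K\|F\|_\infty$. Thus
\[
\Big|\sum_i\bar\alpha_i\theta_i\Big|=\Big|\int_0^1\psi'H'\,dt\Big|\le\frac{12L}{\eta}\cdot4K\|F\|_\infty=\frac{9216\,d^2K^3}{h}\,\|F\|_\infty .\qedhere
\]
\end{proof}

\section{Proofs of Lemma~\ref{lem:twins} and Lemma~\ref{lem:ideal}}\label{app:deep}

\begin{proof}[Proof of Lemma~\ref{lem:twins}]
We use the coordinates $y=(s+\one)/2\in[0,1]^d$. Let $\Psi$ be a CNF formula, with a constant number of clauses per gate, stating that the listed wire values are correct and that the verifier accepts. Each clause involves distinct variables. Interpret a literal as $y_i$ or $1-y_i$, and define
\[
V(y)=\sum_{i=1}^d\min(y_i,1-y_i)+\sum_{\text{clauses of }\Psi}\big[1-\text{(sum of its literals)}\big]_+ .
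\]
This is a shallow network, because $\min(y_i,1-y_i)=[y_i]_+-[2y_i-1]_+$ on $[0,1]$. Let $\bar y$ be a nearest Boolean point to $y$, so that $\|y-\bar y\|_1\le V(y)$. If $V(y)<1/2$, then $\bar y$ satisfies $\Psi$, since a violated clause would contribute more than $1/2$ to $V(y)$.

Let $A_{b,j}(y)$ be the inner product, without reduction modulo $q$, of $sk_b$ with the ciphertext of the $j$th binary digit of $M_b$. It is linear in $y$. Its coefficients are nonnegative integers with sum at most $R=2(\lambda+1)q^2$. Let $\psi:[0,R]\to[0,1]$ be piecewise linear, and equal to the decrypted bit for the residue $z\bmod q$ within distance $1/4$ of each integer $z$. Such a function can be built from $O(R)$ neurons. Put
\[
D_b(y)=\sum_{j=0}^{\lfloor\log_2n\rfloor}2^j\,\psi(A_{b,j}(y))\in[0,2n],\qquad F_b=D_b-8nR\,V .
\]

If $V(y)\ge1/(4R)$, then $[F_0(y)]_+=[F_1(y)]_+=0$. Otherwise $\bar y$ satisfies $\Psi$, and $|A_{b,j}(y)-A_{b,j}(\bar y)|<1/4$ for all $b,j$. So $D_b(y)=D_b(\bar y)$. By soundness, $\bar y$ contains encryptions of two integers that differ by one. By correctness of decryption, these integers are $D_0(\bar y)$ and $D_1(\bar y)$. Hence $|F_0(y)-F_1(y)|=1$, which proves (a).

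At a generated state, $V=0$ and $D_b=M_b$, which proves (b). The number $n$ affects the sizes only through its bit length, which is at most $\lambda$ for large $\lambda$. This proves (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ideal}]
By symmetry let $b=0$. Removing the conditioning on the keys and on $crs$ changes all laws negligibly, so we may apply the security properties directly. Given $M_0$, let $M_1'$ be an independent copy of $M_1$. Let $s$ be a state generated from $(M_0,M_1)$, and $s'$ a state generated from $(M_0,M_1')$.

We first show that $(pp,sk_0,s,M_0,M_1)$ and $(pp,sk_0,s',M_0,M_1)$ are computationally indistinguishable. The wire values are efficiently computable from the rest of the tuple, so we omit them. Pass from the first tuple to the second in three steps.
\begin{enumerate}[leftmargin=*]
\item Replace $crs$ and the proof by the output of the simulator. The statement is true and is independent of $crs$, so zero knowledge applies.
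\item Replace the encryption of $M_1$ by an encryption of $M_1'$. The rest of the tuple now uses neither $sk_1$ nor the coins of this encryption, so semantic security applies.
\item Return to an honest $crs$ and proof. The new statement is true because $|M_0-M_1'|=1$.
\end{enumerate}
Exchanging $M_1$ and $M_1'$ shows that the second tuple has the law of $(pp,sk_0,s,M_0,M_1')$. Both $(s,M_0,M_1)$ and $(s,M_0,M_1')$ can be sampled from $pp$ alone. Replacing one step at a time therefore shows that
\[
\big(pp,sk_0,(s_t,M_{0,t},M_{1,t})_{t\le T}\big)\quad\text{and}\quad\big(pp,sk_0,(s_t,M_{0,t},M'_{1,t})_{t\le T}\big)
\]
are computationally indistinguishable.

From either tuple, an efficient algorithm can build $r_0$ and run the agent on $s_1,\dots,s_T$. It can then compute the average of $a_t(M-n/2)$ for each of the two listed sequences of integers $M$. On the first tuple the result is $(G_0,G_1)$. On the second it is $(G_0,\,G_0-\frac1T\sum_t\xi_t)$, where $\xi_t=a_t(M_{0,t}-M'_{1,t})$. Given the run, these signs are independent, and by \eqref{eq:drift} they have means $\frac2nr_0(s_t,a_t)$.

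The resulting pair takes only polynomially many values. Every event about it is thus decided by a circuit of polynomial size, so the total variation distance is negligible.
\end{proof}

\section{Proof of Proposition~\ref{prop:additive}}\label{app:additive}

\begin{proof}
We detect the crease of the neuron with ridgelet-type functionals \cite{Can99}. Fix a smooth radial function $\phi\ge0$ that is supported in the Euclidean unit ball and positive on the ball of radius $1/2$. Fix a real, smooth, compactly supported function $\psi$ on $\RR$ with $\psi(0)=1$. For a unit vector $w$, a number $b$ and $\eta>0$, define
\[
L_{w,b,\eta}(g)=\int g(s)\,\phi(s)\,\eta^{-2}\,\psi''\Big(\frac{\langle w,s\rangle-b}{\eta}\Big)\,ds .
\]
Let $A(b)$ be the integral of $\phi$ over the hyperplane $\langle w,s\rangle=b$. It is continuous, and positive for $|b|\le1/4$. For the neuron $f=[\langle w,s\rangle-b]_+$,
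\[
L_{w,b,\eta}(f)=\int_0^\infty t\,\psi''(t)\,A(b+\eta t)\,dt\longrightarrow A(b)\qquad(\eta\to0).
\]
For $g\in L^2(\cS)$, the Fourier slice theorem and Plancherel's identity give
\[
\iint|L_{w,b,\eta}(g)|^2\,db\,dw=C_d\int_{\RR^d}|\widehat{g\phi}(\xi)|^2\,|\xi|^{3-d}\cdot|\eta\xi|^2\,|\hat\psi(\eta|\xi|)|^2\,d\xi .
\]
The factor $|\eta\xi|^2|\hat\psi(\eta|\xi|)|^2$ is uniformly bounded and tends to zero pointwise as $\eta\to0$. The remaining factor is integrable for $d\ge3$, because $\widehat{g\phi}$ is bounded and square integrable. So the integral tends to zero for every $g$.

Draw $w$ uniformly from the sphere and $b$ uniformly from $[-1/4,1/4]$, independently of $G$. By bounded convergence, $\EE\min(1,|L_{w,b,\eta}(G)|^2)\to0$. Hence $L_{w,b,\eta_j}(G)\to0$ almost surely along some sequence $\eta_j\to0$. By Fubini's theorem we can fix $(w,b)$ for which this holds almost surely in $G$. For the corresponding neuron, $L_{w,b,\eta_j}(G+\Delta f)\to\Delta A(b)\ne0$ almost surely. The two laws are therefore mutually singular.
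\end{proof}

\end{document}
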